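\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\mathbb R}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\begin{document}
\title{Logarithmic Lyapunov Approach to Decentralized Adaptive Stabilization of Diagonally Dominant Time-Delayed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kawano and Sun on decentralized adaptive stabilization of nonlinear time-delayed networks. The drift has a bounded Jacobian and vanishes at the origin, the input matrix is uniformly column diagonally dominant (with weights) and has a negative diagonal, and the delays grow at a rate of at most $d<1$. We show that a single logarithmic Lyapunov functional is nonincreasing under their saturated and delayed tuning rule, started from nonnegative gains. Global existence, convergence of the state to zero, and convergence of the gains all follow, with explicit bounds. The input matrix need not be bounded. The argument also covers the row dominant dual problem, provided that the output vanishes whenever the current state does.
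\end{abstract}

\section{Introduction}
A high-gain adaptive controller raises its gain for as long as it observes a nonzero state. In a network, each node does this on its own, so some gains may never reach the level that a fixed-gain stability criterion asks for. The difficulty is to show that the state converges nevertheless. Kawano and Sun \cite[Theorem 4.2]{KS:25} obtained such a result for nonlinear time-delayed networks with diagonally dominant input matrices, using a tuning rule that is both saturated and delayed. Here we derive their theorem from one Lyapunov inequality.

\subsubsection*{Literature Review}
Sun, Rantzer, Li, and Robertsson \cite{SRL:21} identified the role of diagonal dominance in decentralized high-gain adaptation of linear delay-free systems. Walsh, Ye, Anderson, and Sun \cite{WYAS:23} treated delay-free epidemic networks, whose states are bounded a priori. They divide the nodes into two classes according to the limits of their gains.

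To our knowledge, the only earlier proof of the theorem considered here is the original one \cite[Appendices A--C]{KS:25}. It develops a virtual contraction criterion, deduces a fixed-gain theorem, and excludes finite escape by a separate growth estimate. It then divides the nodes according to whether their gains cross a threshold, builds a second functional for one class, and applies Barbalat's lemma to each class.

Our functional has three known ingredients. The weighted $1$-norm with an integral over each delay interval is of the standard Krasovskii type and is used in \cite[Appendix A]{KS:25}. Adding a squared gain error is classical in adaptive control; see, e.g., \cite{PBPJ:91}. Replacing a Lyapunov function $V$ by $\ln(1+V)$ comes from the adaptive designs of Praly and coauthors \cite{PBPJ:91,Praly:91}; see also \cite{KrS:08}. There, the logarithm leads to an update law divided by $1+V$, a quantity that a single node of a network cannot measure.

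\subsubsection*{Contribution}
Our observation is that dividing a local state by $1+V$ saturates it. The quotient is therefore at most a constant times the saturated signal that the node already integrates. Thus, the logarithm can be used in the analysis without changing the controller. Under Assumption~\ref{asm} below, this gives:
\begin{itemize}
\item a self-contained proof of \cite[Theorem 4.2]{KS:25} that needs no virtual system, no stability theorem for delay equations, no separate escape-time estimate, and no division of the nodes;
\item explicit bounds on the state and the gains, without the boundedness of the input matrix assumed in \cite{KS:25}.
\end{itemize}
Two statements of \cite{KS:25} need correction. The limit of a gain is zero, rather than positive, if that gain starts at zero and its node is never excited (Remark~\ref{rem:compare}). The dual theorem needs an additional hypothesis (Section~\ref{sec:dual}).

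\subsubsection*{Organization}
Section~\ref{sec:PF} fixes the setting. Section~\ref{sec:est} gives an estimate valid for all nonnegative gains. Section~\ref{sec:DAS} states the main theorem and its dual, and Section~\ref{sec:ex} tests the bound on an example. The proofs are collected in the appendices.

\subsubsection*{Notation}
We write $s_+:=\max\{s,0\}$. For $v\in\bR^n$ with positive entries, $|x|_v:=\sum_{i=1}^n v_i|x_i|$. The right derivative is denoted by $D^+$. We use the elementary fact that a continuous function with $D^+\le0$ throughout an interval is nonincreasing there.

\section{Problem Formulation}\label{sec:PF}
Following \cite{KS:25}, consider for $t\ge\sigma$ the closed loop
\begin{align}
\dot x(t)&=f(t,x(t),y(t))+B(t,x(t),y(t))K(t)x(t),\label{eq:sys}\\
\dot k_i(t)&=\min\{a_i,\,b_i|x_i(t-T_i^k)|\},\quad i=1,\dots,n,\label{eq:gain}
\end{align}
where $x(t)\in\bR^n$, $K={\rm diag}\{k_1,\dots,k_n\}$, and $y=(y_1,\dots,y_r)$ with $y_\ell(t):=x(t-T_\ell(t))$.

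The delays $T_\ell$ are positive and differentiable, with $\dot T_\ell\le d<1$. They need not be bounded. Put $T_d:=\max_\ell T_\ell(\sigma)$, so that $t-T_\ell(t)\ge\sigma-T_d$ for $t\ge\sigma$. The delay-free case $r=0$, $T_d=0$ is allowed. The tuning parameters satisfy $a_i,b_i>0$ and $T_i^k\in[0,T_d]$. The initial data are $k_i(\sigma)\ge0$ and $x(\sigma+\theta)=\phi(\theta)$ for $\theta\in[-T_d,0]$, with $\phi$ continuous.

The maps $f$ and $B$ are continuous. In the variables $(x,y)$, $f$ is continuously differentiable and $B$ is locally Lipschitz. As usual, the latter means that one Lipschitz constant serves on each compact set of $(t,x,y)$.

\begin{secasm}\label{asm}
The following hold for all $(t,x,y)$.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item $f(t,0,0)=0$, and $\partial f/\partial x$ and $\partial f/\partial y_\ell$ are bounded by a constant.
\item For some constants $c>0$ and $v_1,\dots,v_n>0$,
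\begin{align}\label{eq:col}
v_jB_{j,j}+\sum_{i\ne j}v_i|B_{i,j}|\le-cv_j,\quad j=1,\dots,n.
\end{align}
\end{enumerate}
\end{secasm}

\begin{secprob}\label{prob}
Under Assumption~\ref{asm}, show that each solution of \eqref{eq:sys}, \eqref{eq:gain} exists for all $t\ge\sigma$, that $x(t)\to0$, and that every gain has a finite limit.
\red
\end{secprob}

\section{Lyapunov Estimate for\\ Diagonally Dominant Time-Delayed Networks}\label{sec:est}
By item I) of Assumption~\ref{asm} and the mean value inequality, there is $L\ge0$ with
\begin{align}\label{eq:L}
|f(t,x,y)|_v\le L\Bigl(|x|_v+\sum_{\ell=1}^r|y_\ell|_v\Bigr).
\end{align}
Along a solution, let $V(t):=|x(t)|_v$ and
\begin{align}\label{eq:Z}
Z(t):={}&1+V(t)+\int_\sigma^tV(s)\,ds\nonumber\\
&+\frac{L}{1-d}\sum_{\ell=1}^r\int_{t-T_\ell(t)}^tV(s)\,ds.
\end{align}
The next lemma says that a node can make $Z$ grow only while its gain is below
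\begin{align*}
\kappa:=\frac1c\Bigl(1+L+\frac{rL}{1-d}\Bigr).
\end{align*}

\begin{seclem}\label{lem}
Under Assumption~\ref{asm}, every solution of \eqref{eq:sys} with continuous gains $k_i\ge0$ satisfies, while it exists,
\begin{align}
D^+V(t)&\le L\Bigl(V(t)+\sum_{\ell=1}^rV(t-T_\ell(t))\Bigr),\label{eq:DV}\\
D^+Z(t)&\le c\sum_{i=1}^n(\kappa-k_i(t))\,v_i|x_i(t)|.\label{eq:DZ}
\end{align}
\end{seclem}

\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

\section{Decentralized Adaptive Stabilization}\label{sec:DAS}
\subsection{Main Result}
The bounds in our solution of Problem~\ref{prob} use the constants $\gamma_i:=\max\{1/a_i,\,v_i/b_i\}$ and
\begin{align}\label{eq:Zbar}
\bar Z:=Z(\sigma)\exp\Bigl(\frac c2\sum_{i=1}^n\gamma_i(\kappa+a_iT_i^k)^2\Bigr),
\end{align}
where $Z(\sigma)$ is determined by $\phi$. The controller uses none of them.

\begin{secthm}\label{thm:main}
Let Assumption~\ref{asm} hold. For every $\sigma\in\bR$, every continuous $\phi$, and all $k_i(\sigma)\ge0$, the closed loop \eqref{eq:sys}, \eqref{eq:gain} has the following properties.
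\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item There is a unique solution on $[\sigma,\infty)$, and
\begin{align}\label{eq:bound}
V(t)+\int_\sigma^tV(s)\,ds\le\bar Z,\quad t\ge\sigma.
\end{align}
\item $x(t)\to0$ as $t\to\infty$.
\item Each $k_i(t)$ converges to a limit
\begin{align*}
k_i^\infty\le k_i(\sigma)+a_iT_i^k+b_i\bar Z/v_i.
\end{align*}
This limit is positive unless $k_i(\sigma)=0$ and $x_i\equiv0$ on $[\sigma-T_i^k,\infty)$, in which case $k_i\equiv0$.
\end{enumerate}
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{secrem}\label{rem:compare}
The hypotheses of \cite[Theorem 4.2]{KS:25} are those above together with boundedness of $B$. That theorem asserts $k_i^\infty>0$ without exception, which fails for $\phi=0$ and $k_i(\sigma)=0$. Item III) gives positivity in every case in which it is true.
\red
\end{secrem}

\begin{secrem}
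Saturation is the delicate point. In \cite[Appendix C]{KS:25}, finiteness of $\int_\sigma^\infty\min\{a_j,b_j|x_j|\}\,dt$ is taken to imply that $b_j|x_j(t)|\le a_j$ for all large $t$. Finiteness alone does not exclude tall, narrow peaks of $x_j$. Our proof of \eqref{eq:bound} does not need this step.
\red
\end{secrem}

\subsection{Dual Problem}\label{sec:dual}
The output feedback counterpart of \eqref{eq:sys} is
\begin{align}\label{eq:dual}
\dot x(t)=f(t,x(t),y(t))+K(t)H(t,x(t),y(t)).
\end{align}
Here $H$ is continuous, and is locally Lipschitz and continuously differentiable in $(x,y)$. Column dominance is replaced by row dominance: for some constants $c>0$ and $w_1,\dots,w_n>0$, and all $(t,x,y)$,
\begin{align}\label{eq:row}
\frac{\partial H_i}{\partial x_i}w_i+\sum_{j\ne i}\Bigl|\frac{\partial H_i}{\partial x_j}\Bigr|w_j\le-cw_i,\quad i=1,\dots,n.
\end{align}

In \cite[Theorems 4.3 and 4.4]{KS:25}, the only further requirements on $H$ are $H(t,0,0)=0$ and a bounded Jacobian. These do not suffice, because the gain also multiplies the delayed part of $H$. Take $n=r=1$, $T_1\equiv1$, $f=0$, $H=2y-x$, and $\phi\equiv1$. For any continuous gain $k\ge0$, the function $z:=x-1$ satisfies $\dot z\ge-kz$ whenever $x(t-1)\ge1$. Induction over unit intervals gives $x(t)\ge1$ for all $t\ge\sigma$.

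We therefore add a hypothesis. It reduces to $H(t,0,0)=0$ when $H$ has no delayed arguments, and it does not restrict the delays in $f$.

\begin{secthm}\label{thm:dual}
Let item I) of Assumption~\ref{asm} and \eqref{eq:row} hold, and let $H(t,0,y)=0$ for all $(t,y)$. Then the conclusions of Theorem~\ref{thm:main} hold for \eqref{eq:dual}, \eqref{eq:gain}, with $v_i:=1/w_i$ and with the norm $\max_iv_i|x_i|$ in place of $|x|_v$ in the definitions of $L$ and $V$.
\end{secthm}

\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

\section{Example on the Size of the Transient}\label{sec:ex}
For $\lambda,a>0$, consider the scalar delay-free loop
\begin{align*}
\dot x=(\lambda-k)x,\quad \dot k=a\min\{1,|x|\},
\end{align*}
with $x(0)\ge1$ and $k(0)=0$. On $[0,\lambda/a]$ we have $k\le at\le\lambda$, so $x$ is nondecreasing and $k=at$. Hence
\begin{align*}
x(\lambda/a)=x(0)\,e^{\lambda^2/(2a)}.
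\end{align*}
With $r=0$, $c=v_1=1$, and $L=\lambda$, formula \eqref{eq:Zbar} reads
\begin{align*}
\bar Z=(1+x(0))\,e^{(1+\lambda)^2/(2a)}.
\end{align*}
In this example, the exponent in the bound is thus exact to leading order as $\lambda\to\infty$.

The example also explains the logarithm. While $k$ moves from $0$ to $\lambda$, the state increases by an amount proportional to $x(0)$. No function of the form $|x|+\psi(k)$ can therefore be nonincreasing along all these solutions. The increase of $\ln x$, in contrast, does not depend on $x(0)$.

\section{Conclusion}
We have proved the adaptive stabilization theorem of Kawano and Sun, for drifts with bounded Jacobians and column diagonally dominant input matrices, by exhibiting one nonincreasing functional. Its logarithm accounts for the saturation in the tuning rule, and its one-sided gain error allows all nodes to be treated together. After a change of norm, the same functional handles row dominant outputs that vanish with the current state.

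\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
We have $D^+|x_i|={\rm sgn}(x_i)\dot x_i$ if $x_i\ne0$, and $D^+|x_i|=|\dot x_i|$ if $x_i=0$. In both cases,
\begin{align}\label{eq:abs}
D^+|x_i|\le|f_i|+B_{i,i}k_i|x_i|+\sum_{j\ne i}|B_{i,j}|k_j|x_j|.
\end{align}
Multiply by $v_i$ and sum over $i$. By \eqref{eq:col} and \eqref{eq:L},
\begin{align*}
D^+V\le LV+L\sum_{\ell=1}^rV(t-T_\ell(t))-c\sum_{j=1}^nk_jv_j|x_j|,
\end{align*}
which gives \eqref{eq:DV}. Since $1-\dot T_\ell\ge1-d$, the integral terms of \eqref{eq:Z} together have derivative at most
\begin{align*}
V+\frac{rL}{1-d}V-L\sum_{\ell=1}^rV(t-T_\ell(t)).
\end{align*}
Adding the two bounds gives $D^+Z\le c\kappa V-c\sum_jk_jv_j|x_j|$, which is \eqref{eq:DZ}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
On a compact time interval, the nonzero delays are bounded away from zero. On successive short intervals, the closed loop is therefore an ordinary differential equation that is continuous and locally Lipschitz in $(x,k)$. It has a unique maximal solution, on $[\sigma,t^*)$ say. The gains are nondecreasing, hence nonnegative.

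(The functional)
Put $\rho_i(t):=\min\{a_i,b_i|x_i(t)|\}$ and
\begin{align*}
e_i(t):=\Bigl(\kappa+a_iT_i^k-\int_\sigma^t\rho_i(s)\,ds\Bigr)_+ .
\end{align*}
Then $e_i^2$ is differentiable, with derivative $-2e_i\rho_i$. Since $0\le\rho_i\le a_i$,
\begin{align}\label{eq:k}
k_i(t)=k_i(\sigma)+\int_{\sigma-T_i^k}^{t-T_i^k}\rho_i\,ds\ge\int_\sigma^t\rho_i\,ds-a_iT_i^k.
\end{align}
Thus $\kappa-k_i\le e_i$, and \eqref{eq:DZ} gives
\begin{align}\label{eq:DZe}
D^+Z\le c\sum_{i=1}^ne_iv_i|x_i|.
\end{align}
Next, $Z\ge1$ and $Z\ge v_i|x_i|$ imply
\begin{align}\label{eq:sat}
\frac{v_i|x_i|}{Z}\le\min\{1,v_i|x_i|\}\le\gamma_i\rho_i.
\end{align}
By \eqref{eq:DZe}, \eqref{eq:sat}, and $e_i\ge0$,
\begin{align*}
D^+\Bigl(\ln Z+\frac c2\sum_{i=1}^n\gamma_ie_i^2\Bigr)
\le c\sum_{i=1}^ne_i\Bigl(\frac{v_i|x_i|}{Z}-\gamma_i\rho_i\Bigr)\le0.
\end{align*}
The functional on the left equals $\ln\bar Z$ at $t=\sigma$. Hence $Z\le\bar Z$, and \eqref{eq:bound} holds on $[\sigma,t^*)$.

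(item I)
Suppose $t^*<\infty$. Then $x$ is bounded by \eqref{eq:bound}, and $k$ is bounded because $0\le\dot k_i\le a_i$. By continuity of $f$ and $B$, $\dot x$ is bounded as well. So $(x,k)$ has a limit at $t^*$ and can be continued, a contradiction.

(item II)
Since $V$ is bounded on $[\sigma-T_d,\infty)$, \eqref{eq:DV} gives $D^+V\le M$ for a constant $M\ge0$. Fix $h>0$ and let $t\ge\sigma+h$. Averaging $V(t)\le V(s)+Mh$ over $s\in[t-h,t]$ yields
\begin{align*}
V(t)\le\frac1h\int_{t-h}^tV(s)\,ds+Mh.
\end{align*}
The integral tends to zero as $t\to\infty$, because $V$ is integrable by \eqref{eq:bound}. As $h$ is arbitrary, $V(t)\to0$.

(item III)
By the equality in \eqref{eq:k} and by \eqref{eq:bound}, $k_i(t)$ converges to
\begin{align*}
k_i^\infty=k_i(\sigma)+\int_{\sigma-T_i^k}^\infty\rho_i\,ds\le k_i(\sigma)+a_iT_i^k+\frac{b_i}{v_i}\bar Z.
\end{align*}
Since $\rho_i$ is continuous and nonnegative, this limit is zero exactly when $k_i(\sigma)=0$ and $x_i\equiv0$ on $[\sigma-T_i^k,\infty)$.
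\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
Since $H(t,0,y)=0$, we can write $H=Gx$ with
\begin{align*}
G:=\int_0^1\frac{\partial H}{\partial x}(t,sx,y)\,ds.
\end{align*}
Integrating \eqref{eq:row} gives $G_{i,i}w_i+\sum_{j\ne i}|G_{i,j}|w_j\le-cw_i$.

At each time, some index $i$ satisfies both $V=v_i|x_i|$ and $D^+V=v_iD^+|x_i|$. We have $|x_j|\le w_jV$ for all $j$, with equality for $j=i$. Arguing as for \eqref{eq:abs},
\begin{align*}
D^+V&\le v_i|f_i|+v_ik_i\Bigl(G_{i,i}w_i+\sum_{j\ne i}|G_{i,j}|w_j\Bigr)V\\
&\le LV+L\sum_{\ell=1}^rV(t-T_\ell(t))-ck_iV.
\end{align*}
This gives \eqref{eq:DV}. Adding the derivative of the integral terms as in Appendix~\ref{app:lem} gives $D^+Z\le c(\kappa-k_i)v_i|x_i|$. This implies \eqref{eq:DZe}, because $\kappa-k_i\le e_i$ and every $e_j\ge0$.

Apart from the tuning rule and the regularity of the right-hand side, Appendix~\ref{app:main} uses only \eqref{eq:DV}, \eqref{eq:DZe}, and $v_j|x_j|\le V$. It therefore applies unchanged.
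\hfill\IEEEQED

\end{document}
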